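# Optimal Binary Reductions for Calibrated Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning to defer* (L2D) system either predicts one of $K$ classes or hands the input to an expert. Verma and Nalisnick (2022) reduce this task to binary problems with a one-vs-all code and prove calibration for strictly proper composite binary losses. We determine how far such reductions can go. We first replace their hypothesis by a necessary and sufficient condition, and show that no one-vs-all loss improves on a square-root excess risk bound. We then construct a code that is calibrated for every classification-calibrated binary loss. With the hinge loss at unit scale, and tuned to a surrogate excess risk $r$, it guarantees an L2D excess risk of order
$$\min\Big\{Kr,\ \sqrt{r/\log(e/r)}\Big\}.$$
A matching lower bound holds for all fixed codes, all binary losses and all decoders. Finally, an integral test identifies the bounds that a single code can satisfy at all accuracies with constants independent of $K$.

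## 1. Introduction

When mistakes are costly, an automated system should be able to pass a case to a person who is more likely to get it right. Learning to defer (Madras et al., 2018) makes this choice part of the learning problem. The resulting loss is discontinuous, so systems are trained on a surrogate. One then needs to know whether a small surrogate excess risk implies good decisions, and how small it must be.

Verma and Nalisnick (2022) answered the first question using output codes. Their one-vs-all (OvA) surrogate has one binary problem for each class and one for the expert, and it is calibrated whenever the binary loss is strictly proper composite with a continuous inverse link. Later work answered the second question with bounds of two kinds. A surrogate excess risk $r$ gives an L2D excess risk $O(\sqrt r)$ for several probability-estimating losses (Cao et al., 2023; Montreuil et al., 2026), and $O(Kr)$ for other losses (Mao et al., 2024; Cao et al., 2025).

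In this paper, we find the best guarantee that a fixed reduction to binary problems can give. We characterize the binary losses for which OvA is calibrated and show that all of them are limited to the square root. We then change the code. The new code needs only a classification-calibrated binary loss. With the hinge loss it is convex and attains $O(Kr)$ together with a bound $o(\sqrt r)$ that does not depend on $K$. The gain over the square root is logarithmic, and we prove that it is optimal up to a universal constant.

## 2. Background: Multiclass Learning to Defer

**Data.** Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. An example consists of features $x$ and an outcome $\omega=(y,m)\in\mathcal Y^2$, where $y$ is the label and $m$ is the expert's prediction. The actions are $\mathcal A=\mathcal Y\cup\{\bot\}$, where $\bot$ means deferral. Their rewards are $\rho_k(\omega)=\mathbb I[y=k]$ and $\rho_\bot(\omega)=\mathbb I[m=y]$.

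For a distribution $P$ of $\omega$, put $p=\mathbb E_P\rho$. This vector ranges over $\mathcal P=\Delta_K\times[0,1]$, where $\Delta_K$ is the probability simplex. Under the 0–1 L2D loss, the regret of an action is
$$\operatorname{reg}(a,p)=\max_b p_b-p_a .$$

**Models.** A model outputs scores $g\in\mathbb R^n$, and a decoder $d$ maps them to an action. This specifies both the classifier and the rejector.

**Learning.** For a surrogate $\psi(g;\omega)\in[0,\infty)$, define
$$H(P)=\inf_g\mathbb E_P\psi(g;\omega),\qquad R(g,P)=\mathbb E_P\psi(g;\omega)-H(P).$$
The surrogate is *calibrated* if $\inf\{R(g,P):\operatorname{reg}(d(g),p)>0\}>0$ for every $P$. Its *calibration function* (Steinwart, 2007) is
$$\delta(\varepsilon)=\inf\{R(g,P):\ \operatorname{reg}(d(g),p)\ge\varepsilon\},$$
where both $g$ and $P$ vary. Larger values are better.

Multiplying $\psi$ by a constant multiplies $\delta$ by that constant. We therefore compare surrogates relative to their *scale* $S=\sup_P H(P)$. The scale is finite even for unbounded losses, since $S\le\max_\omega\psi(0;\omega)$.

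**Binary Reductions.** A *binary loss* is any function $\phi:\{\pm1\}\times\mathbb R\to[0,\infty)$. A *binary reduction* is a surrogate
$$\psi(g;\omega)=\sum_{j=1}^n\Big[A_j(\omega)\,\phi_j(+1,g_j)+B_j(\omega)\,\phi_j(-1,g_j)\Big],\qquad A_j,B_j\ge0,\tag{1}$$
together with a decoder. We call the summands *columns*. This covers binary, ternary and importance-weighted codes, with a different loss allowed in each column.

**One-vs-All Surrogate.** The surrogate $\psi_{\rm OvA}$ has one column per action, with $A_a=\rho_a$, $B_a=1-\rho_a$ and a common loss $\phi$. Its decoder picks a largest score and defers if $g_\bot$ is among the largest.

Throughout, $\ell(\varepsilon)=\log(e/\varepsilon)$, and $c,C$ denote positive universal constants.

## 3. Limits of the One-vs-All Parameterization

For a binary loss $\phi$ and $t\in[0,1]$, write
$$C_\phi(t,u)=t\phi(+1,u)+(1-t)\phi(-1,u),\qquad H_\phi(t)=\inf_uC_\phi(t,u),\qquad R_\phi=C_\phi-H_\phi .$$
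A sequence $(u_n)$ is *minimizing for $t$* if $R_\phi(t,u_n)\to0$.

**Calibration.** We first identify the losses that make OvA calibrated. No convexity, continuity or existence of minimizers is assumed.

**Theorem 3.1.** *The surrogate $\psi_{\rm OvA}$ is calibrated if and only if there is a nondecreasing $\xi:\mathbb R\to[0,1]$ such that, for every $t$ and every sequence $(u_n)$ minimizing for $t$,*
$$\xi(u_n)\to t\quad\text{if }t\ge 1/K,\qquad\quad \limsup_n\xi(u_n)<1/K\quad\text{if }t<1/K.\tag{2}$$

The proof is in Appendix C.1. Taking $\xi$ to be the inverse link recovers the theorem of Verma and Nalisnick. The condition also admits losses that are not strictly proper, such as the square loss of a forecast clipped to $[1/(2K),1]$. Conversely, every calibrated OvA system must estimate all probabilities above chance level. This excludes the hinge loss.

**The Square-Root Barrier.** Estimating the expert's correctness separately has a cost that no decoder can avoid.

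**Proposition 3.2.** *Suppose that $H(P)=H_1(p_1,\dots,p_K)+H_2(p_\bot)$ with $H_1,H_2\ge0$. Then $\delta(\varepsilon)\le54S\varepsilon^2$ for all $\varepsilon\le1/8$ and every decoder.*

This applies to every OvA loss. It also applies to the asymmetric softmax loss of Cao et al. (2023) and the decoupled loss of Montreuil et al. (2026), whose Bayes risks are weighted sums of two entropies.

**Code Length.** A few extra columns do not remove the barrier.

**Proposition 3.3.** *Every binary reduction with fewer than $K(K+1)/2$ columns has $\delta(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$, with a constant depending on the reduction.*

Both propositions are proved in Appendix C.2. The threshold is exact, since the $K(K+1)/2$ pairwise columns below give a linear bound on their own.

## 4. Consistent and Optimal L2D with a Multiscale Surrogate Loss

### 4.1 Multiscale Surrogate Loss

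The construction takes the desired bound as a parameter. Call $f:(0,1]\to(0,\infty)$ a *profile* if $f(\varepsilon)/\varepsilon$ is nondecreasing and $f(\varepsilon)/\varepsilon^2$ is nonincreasing. Profiles are continuous. Set $f(0)=0$ and
$$I(f)=\int_0^1\frac{f(\varepsilon)}{\varepsilon^3\,\ell(\varepsilon)^2}\,d\varepsilon .$$
Fix a profile with $I(f)\le1$, and define $\gamma$ on $[1,\infty)$ by $f(\varepsilon)=\varepsilon^2\gamma(\ell(\varepsilon))$.

Each column is given by a real function $w_j(\omega)$, whose sign is the binary label and whose magnitude is the weight:
$$\psi_{\rm MS}(g;\omega)=\sum_j\Big[w_j(\omega)_+\,\phi(+1,g_j)+(-w_j(\omega))_+\,\phi(-1,g_j)\Big].\tag{3}$$

**Pairwise columns.** Each unordered pair $\{a,b\}$ of actions has one column $(\rho_a-\rho_b)/(4K)$.

**Multiscale columns.** For each $L\in\{1,2,4,\dots\}$ with $L\le\ell(K^{-2})$, and each $i\in\{0,\dots,L-1\}$, put
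$$\alpha_L=\frac{\gamma(2L)}{4L},\qquad s_i=2^{-i},\qquad h_i=\frac{256\,s_i}{L}.$$
Let $\sigma\in\{-1,0,1\}^{\mathcal A}$ be the coordinatewise product of a vector of Bernoulli$(s_i)$ masks and a vector of uniform signs. The two vectors are independent, and each has 6-wise independent coordinates. Independently, let $\theta$ be uniform on the midpoints of $2^{14}K^2$ equal subintervals of $[-h_i,h_i]$. Each possible value of $(\sigma,\theta)$ gives the column
$$\frac{\alpha_L}{516}\cdot\frac{\Pr(\sigma,\theta)}{Ls_i}\,\big(\langle\sigma,\rho(\omega)\rangle-\theta\big).\tag{4}$$

**Decoder.** The decoder reads only the signs $z_j=\operatorname{sign}(g_j)$, with $\operatorname{sign}(0)=1$. Each mean $\bar w_j(p)=\mathbb E_Pw_j$ is affine in $p$. Define
$$V(z,p)=\sum_j\big(-z_j\bar w_j(p)\big)_+,\qquad \varepsilon_*=\max\{\varepsilon\le1:f(\varepsilon)\le2\varepsilon/K\}.$$
Let $q$ minimize $V(z,\cdot)$ over $\mathcal P$, which is a linear program. Let $k$ be an action with the most wins in the pairwise columns. If $\operatorname{reg}(k,q)\le\varepsilon_*$, output $k$. Otherwise output an action maximizing $q_a$.

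### 4.2 Theoretical Analysis

Call $\phi$ *classification-calibrated with transform $\Psi$* if $\Psi$ is convex on $[0,1]$, vanishes at $0$, is positive elsewhere, and satisfies
$$R_\phi(t,u)\ge\Psi\big((-\operatorname{sign}(u)(2t-1))_+\big)\quad\text{for all }t,u.\tag{5}$$
Bartlett et al. (2006) prove that every nonnegative margin loss that is classification-calibrated in their sense has such a transform. For the hinge loss, $\Psi(v)=v$.

**Theorem 4.1.** *Let $K\ge2$, let $f$ be a profile with $I(f)\le1$, and let $\phi$ be classification-calibrated with transform $\Psi$. Then $\psi_{\rm MS}$ has $K^{O(1)}$ columns and is calibrated for the 0–1 L2D loss, with*
$$\delta(\varepsilon)\ge\Psi\big(c\,(\varepsilon/K+f(\varepsilon))\big)\qquad(0<\varepsilon\le1).$$
*With the hinge loss, $\psi_{\rm MS}$ is convex in $g$ and has scale at most $1$.*

The proof is in Appendix C.3. A sparse column compares two actions well if the other actions it includes contribute little. The coordinates of $p$ sum to at most $2$, so they cannot interfere much at all $L$ scales at once. The thresholds can therefore be packed into windows that are narrower by a factor of order $L$.

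No binary reduction does better.

**Theorem 4.2.** *Every binary reduction of scale $S$, with any number of columns and any decoder, satisfies*
$$\delta(\varepsilon)\le CS\big(\varepsilon/K+\varepsilon^2\ell(\varepsilon)\big)\qquad(0<\varepsilon\le1/30).$$
*For $K\ge30$ it also satisfies*
$$\int_{1/K}^{1/30}\frac{\delta(\varepsilon)}{\varepsilon^3\ell(\varepsilon)^2}\,d\varepsilon\le CS .$$

The proof, in Appendix C.4, places two nearly tied classes in a random background with mass at every scale.

We now pass to risks. Losses and decoders are taken to be measurable, and excess risks are measured against all measurable functions. For a given reduction, consider the supremum of the L2D excess risk over all distributions and models with surrogate excess risk at most $r$. Let $\Gamma_K(r)$ be the infimum of this quantity over binary reductions of scale at most $1$.

**Corollary 4.3.**

1. *Under the hypotheses of Theorem 4.1, the L2D excess risk $\mathcal E$ and the surrogate excess risk $r$ satisfy $r\ge\Psi\big(c(\mathcal E/K+f(\mathcal E))\big)$. In particular, $\psi_{\rm MS}$ is consistent.*
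2. *For all $K\ge2$ and $0<r\le1$,*
$$c\min\Big\{Kr,\sqrt{r/\ell(r)}\Big\}\ \le\ \Gamma_K(r)\ \le\ C\min\Big\{Kr,\sqrt{r/\ell(r)}\Big\}.$$
3. *Let $f$ be any profile. Then $I(f)<\infty$ if and only if there is a $\kappa>0$ such that, for every $K$, some binary reduction of scale at most $1$ has $\delta\ge\kappa f$ on $(0,1]$.*

The code attaining part 2 is tuned to $r$. Part 3 describes what is possible without tuning. For example, the profile $\varepsilon^2\ell(\varepsilon)^\beta$ is attainable for every $\beta\in[0,1)$ but not for $\beta=1$.

**Expert Correctness.** The probability estimate that motivated OvA can be kept by appending its logistic deferral column to (3). This adds at most $\log2$ to the scale and preserves the inequalities in Theorem 4.1 and Corollary 4.3(1). By Pinsker's inequality, the sigmoid output $\hat p_\bot$ of that column satisfies $\mathbb E|\hat p_\bot-p_\bot|\le\sqrt{r/2}$. This also bounds its expected calibration error.

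## 5. Related Work

Mozannar and Sontag (2020) gave the first consistent surrogate for multiclass L2D. Verma and Nalisnick (2022) introduced the OvA surrogate, and Verma et al. (2023) extended it to several experts. Cao et al. (2023) proved the bound $\sqrt{2r}$ for an asymmetric softmax. Montreuil et al. (2026) proved square-root bounds for a decoupled loss and for logistic OvA. Linear bounds with a factor equal to the number of actions hold for a nonconvex loss of Mao et al. (2024) and for the smooth convex losses of Cao et al. (2025).

For ordinary classification, Zhang (2004) and Ramaswamy et al. (2014) give conditions under which OvA is consistent, and the latter also treat pairwise and general codes. Nowak-Vila et al. (2019) compute calibration functions for smooth convex OvA losses. Square-root barriers are known for locally smooth and strongly convex surrogates (Frongillo and Waggoner, 2021) and for probability estimation with proper losses (Bao and Takatsu, 2024). Proposition 3.2 is in the same spirit.

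The closest construction to ours is that of Langford and Beygelzimer (2005). They combine a dense code with thresholds, as in the probing reduction of Langford and Zadrozny (2005), and obtain the multiclass bound $4\sqrt r$ from binary classifiers. We borrow this use of thresholds. Sparse random codes go back to Allwein et al. (2000), and subsampling at geometric rates is familiar from streaming algorithms (Indyk and Woodruff, 2005). Beygelzimer et al. (2009) remove the square root with tournaments whose later binary problems depend on earlier classifiers. Theorem 4.2 uses only an expert who is always wrong, so it applies to ordinary classification too. It shows that a fixed code cannot improve the exponent $1/2$ uniformly in $K$.

## 6. Conclusions

We characterized the binary losses for which the OvA surrogate is calibrated and determined, up to universal constants, the best excess risk bound for fixed binary reductions of L2D. The results concern population risks with one expert. We have not optimized the constants or the polynomial code length, both of which are large, and we report no experiments. The lower bound does not cover surrogates outside the form (1). The optimal dependence on the number of experts is left open.

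## A. A Primer on Bayes Risks and Calibration Functions

The function $H_\phi$ is finite and concave. It is also upper semicontinuous, being an infimum of affine functions, and hence continuous on $[0,1]$.

We use three standard facts about a continuous concave function $F$, with curvature measure $\nu_F=-F''$. First, $F$ has a second-order Taylor expansion at almost every point. Second, on $[0,1]$,
$$F(t)=tF(1)+(1-t)F(0)+\int_{(0,1)}\min\{(1-u)t,\ u(1-t)\}\,d\nu_F(u).\tag{6}$$
This underlies the mixture representation of Schervish (1989). Third, the identity $2F(t)-F(t+h)-F(t-h)=\int(h-|u-t|)_+\,d\nu_F(u)$ gives
$$\int_{t_1}^{t_2}\big[2F(t)-F(t+h)-F(t-h)\big]dt\le h^2\big[F'_+(t_1-h)-F'_-(t_2+h)\big].\tag{7}$$

**Lemma A.1.** *If $t_n\to t$ and $R_\phi(t_n,u_n)\to0$, then $(u_n)$ is minimizing for $t$.*

*Proof.* We have $t\le(1+o(1))t_n$ and $1-t\le(1+o(1))(1-t_n)$, including when $t\in\{0,1\}$. Since $\phi\ge0$, it follows that $C_\phi(t,u_n)\le(1+o(1))C_\phi(t_n,u_n)\to H_\phi(t)$. ∎

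**Lemma A.2.** *If every action has regret at least $\varepsilon$ under at least one of $P_+,P_-$, then*
$$\delta(\varepsilon)\le2H\big(\tfrac12(P_++P_-)\big)-H(P_+)-H(P_-).$$

*Proof.* For every $g$, we have $\delta(\varepsilon)\le R(g,P_+)+R(g,P_-)$. Take the infimum over $g$. ∎

## B. Multiscale Surrogate Loss for L2D

**Weights.** The function $\gamma$ is nondecreasing, and $\int_1^\infty\gamma(t)t^{-2}dt=I(f)\le1$. Hence $\gamma(t)\le t$. Also $\alpha_L\le\int_{2L}^{4L}\gamma(t)t^{-2}dt$, so $\sum_L\alpha_L\le1$.

At most two coordinates of $\rho(\omega)$ are nonzero. Therefore
$$\sum_j|w_j(\omega)|\le\frac{2K}{4K}+\sum_L\frac{\alpha_L}{516}\sum_{i<L}\frac{2s_i+h_i}{Ls_i}\le\frac12+\frac{258}{516}=1.\tag{8}$$
For the hinge loss this gives $\psi_{\rm MS}(0;\omega)\le1$, so the scale is at most $1$.

**Length.** We use the polynomial construction of Joffe (1974). Take a field whose size $Q$ is a power of two in $[K^2,2K^2]$. The values of a uniformly random polynomial of degree at most $5$ at $K+1$ distinct points are uniform and 6-wise independent. Since $2^{L-1}\le K^2$, each $Qs_i$ is an integer. Membership of these values in a fixed set of size $Qs_i$ gives the masks. A second polynomial and a set of size $Q/2$ give the signs. Thus $\sigma$ takes at most $Q^{12}$ values, and the code has polynomial length.

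**Crossover.** Since $\gamma(\ell(K^{-2}))\le1+2\log K\le2K$, we have $\varepsilon_*\ge K^{-2}$. Using $f(\varepsilon)\le4f(\varepsilon/2)$ and the monotonicity of $f(\varepsilon)/\varepsilon$, we get
$$f(\varepsilon)\le4\varepsilon/K\ \text{ for }\varepsilon\le2\varepsilon_*,\qquad f(\varepsilon)>2\varepsilon/K\ \text{ for }\varepsilon>\varepsilon_*.\tag{9}$$

## C. Proofs

### C.1 Proof of Theorem 3.1

Put $\tau=1/K$. An *inversion* consists of probabilities $s<t$ with $t\ge\tau$, and minimizing sequences $(u_n)$ for $t$ and $(v_n)$ for $s$ with $u_n\le v_n$ for all $n$. We show that calibration and condition (2) are each equivalent to the absence of inversions. Note that $R(g,P)=\sum_aR_\phi(p_a,g_a)$.

**Calibration.** Suppose that calibration fails at $P$. Then there are score vectors with $R\to0$ that all decode to the same suboptimal action $b$. An optimal action $a$ has $p_a\ge\tau$ and $p_a>p_b$, while $g_a\le g_b$ along the sequence. This is an inversion.

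Conversely, given an inversion, take $p_1=t$, $p_k=(1-t)/(K-1)\le t$ for $2\le k\le K$, and $p_\bot=s$. Give score $u_n$ to every class of probability $t$ and score $v_n$ to $\bot$. Give the other classes any minimizing sequences. Then $R\to0$. No optimal class is ever selected, because its score does not exceed $g_\bot$. So calibration fails.

**Condition (2) excludes inversions.** An inversion would give $\liminf\xi(v_n)\ge\lim\xi(u_n)=t$. This contradicts (2) for $s$, both when $s\ge\tau$ and when $s<\tau$.

**Construction of $\xi$.** Suppose that there is no inversion. Define the nondecreasing function
$$\chi(r)=\sup\Big(\{0\}\cup\{t-s:\ t\ge\tau,\ R_\phi(t,u)\le r,\ R_\phi(s,v)\le r\text{ for some }u\le v\}\Big).$$
Then $\chi(r)\to0$ as $r\to0$, since otherwise compactness and Lemma A.1 would produce an inversion. Set
$$\xi(v)=\sup\Big(\{0\}\cup\{t-\chi(R_\phi(t,u))-R_\phi(t,u):\ u\le v,\ t\in[0,1]\}\Big).$$
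This function is nondecreasing and takes values in $[0,1]$.

Let $(v_n)$ be minimizing for $s$, and pass to any subsequence on which $\xi(v_n)$ converges, say to $s'$. The choice $(t,u)=(s,v_n)$ shows that $s'\ge s$. To prove (2), it remains to rule out that $s'>s$ and $s'\ge\tau$ both hold.

Suppose they do. Choose $t_n$ and $u_n\le v_n$ such that $t_n-\chi(r_n)-r_n\to s'$, where $r_n=R_\phi(t_n,u_n)$. Eventually $r_n\le1$, so we may assume that $t_n\to t$ and $r_n\to r$.

- If $r=0$, then $t=s'$, and Lemma A.1 gives an inversion.
- If $r>0$, then $t\ge s'+r>\tau$. For large $n$ we have $t_n\ge\tau$ and $R_\phi(s,v_n)\le r_n$, so $t_n-s\le\chi(r_n)$. This gives $s'\le s-r$.

Both cases are contradictions. ∎

For a strictly proper composite loss with inverse link $\xi$, we have $R_\phi(\xi(u),u)=0$ for all $u$, and $H_\phi$ is strictly concave. If $(u_n)$ is minimizing for $t$ and $\xi(u_n)\to t'$, then Lemma A.1 makes it minimizing for $t'$ as well. Strict concavity forces $t'=t$, so (2) holds.

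### C.2 Proofs of Propositions 3.2 and 3.3

**Proposition 3.2.** The function $H_2$ is concave with values in $[0,S]$. For $t\in[1/2,5/8]$, choose $P_\pm$ with $p_1=t$, $p_2=1-t$ and $p_\bot=t\pm\varepsilon$. Lemma A.2 gives
$$\delta(\varepsilon)\le2H_2(t)-H_2(t+\varepsilon)-H_2(t-\varepsilon).$$
On $[3/8,3/4]$, the slopes of $H_2$ lie in $[-4S,8S/3]$. Averaging over $t$ and using (7) gives $\delta(\varepsilon)\le8\varepsilon^2\cdot20S/3\le54S\varepsilon^2$. ∎

**Proposition 3.3.** Discard columns that vanish identically. For $P$ of full support,
$$H(P)=\sum_jW_j(P)\,H_{\phi_j}(t_j(P)),\qquad W_j=\mathbb E_P(A_j+B_j),\quad t_j=\mathbb E_PA_j/W_j.$$
For each pair of actions, let $Z_{ab}$ be the set of full-support $P$ for which $p_a=p_b$ exceeds all other coordinates. It is a nonempty relatively open subset of the hyperplane $\{p_a=p_b\}$. These hyperplanes are distinct, because the functions $\rho_a$ are linearly independent. All of them contain the uniform distribution $P_0$ on $\mathcal Y^2$.

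The level sets of a nonconstant $t_j$ are hyperplane sections. If such a $t_j$ is constant on $Z_{ab}$, then $\{p_a=p_b\}$ is its level hyperplane through $P_0$. This happens for at most one pair. With fewer than $K(K+1)/2$ columns, there is therefore a pair $\{a,b\}$ such that every nonconstant $t_j$ is nonconstant on $Z_{ab}$.

A nonconstant ratio of affine functions pulls null sets back to null sets. We can thus choose $P\in Z_{ab}$ such that $H_{\phi_j}$ has a second-order expansion at $t_j(P)$ for every nonconstant $t_j$. The other columns contribute linear terms to $H$.

Choose $v$ with $\sum_\omega v_\omega=0$ and $\langle\rho_a-\rho_b,v\rangle=1$. For small $\varepsilon$, Lemma A.2 applies to $P\pm\varepsilon v$. The resulting second difference of $H$ is $O(\varepsilon^2)$. ∎

### C.3 Proof of Theorem 4.1

Length and scale were checked in Appendix B, and convexity for the hinge loss is immediate from (3). The main step is the following lemma.

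**Lemma C.1.** *Let $p,q\in\mathcal P$ and $a,b\in\mathcal A$ satisfy $p_b-p_a=\varepsilon\ge K^{-2}$ and $q_b-q_a\le\varepsilon/2$. Then, for every sign vector $z$,*
$$V(z,p)+V(z,q)\ge2^{-36}f(\varepsilon).$$

*Proof.* Let $L$ be the power of two with $L\le\ell(\varepsilon)<2L$. The code contains the columns for this $L$. For every $i<L$,
$$\varepsilon\le e^{1-L}\le128\cdot2^{-L}/L\le h_i/4 .$$
At scale $i$, the event $\{\sigma_b=1,\sigma_a=-1\}$ has probability $s_i^2/4$. Write $\Pr_i$ for probability conditional on this event.

*Step 1: the other actions rarely interfere.* Let $Z=\sum_{k\ne a,b}\sigma_kp_k$. Under $\Pr_i$, its summands are centered and pairwise independent. Apply a union bound to the coordinates with $p_k>h_i/4$ and Chebyshev's inequality to the rest:
$$\Pr\nolimits_i\big(|Z|>h_i/4\big)\le s_i\sum_k\min\Big\{1,\frac{16p_k^2}{h_i^2}\Big\}=\frac L{256}\sum_k\min\Big\{h_i,\frac{16p_k^2}{h_i}\Big\}.$$
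The $h_i$ form a geometric sequence of ratio $1/2$. Splitting at $4p_k$ gives $\sum_i\min\{h_i,16p_k^2/h_i\}\le8p_k+8p_k$. Since $\sum_kp_k\le2$,
$$\sum_{i<L}\Pr\nolimits_i\big(|Z|>h_i/4\big)\le L/8.$$

*Step 2: the column distinguishes $p$ from $q$.* Let $X=\langle\sigma,p-q\rangle$, and condition further on all masks. Then $X$ is a constant $D\ge\varepsilon/2$ plus a weighted sum of 4-wise independent signs. If that sum has variance $v$, then
$$\mathbb EX^2=D^2+v,\qquad \mathbb EX^4\le D^4+6D^2v+3v^2\le3(\mathbb EX^2)^2.$$
By the Paley–Zygmund inequality, $X^2\ge\mathbb EX^2/4$ with probability at least $3/16$. Hence $\Pr_i(|X|\ge\varepsilon/4)\ge3/16$.

Let $G_i$ be the event that $|Z|\le h_i/4$ and $|X|\ge\varepsilon/4$. Steps 1 and 2 give $\sum_i\Pr_i(G_i)\ge L/16$.

*Step 3: a threshold separates them.* On the conditioning event and $G_i$, we have $|\langle\sigma,p\rangle|=|\varepsilon+Z|\le h_i/2$. Consider the points at distance between $\varepsilon/12$ and $\varepsilon/6$ from $\langle\sigma,p\rangle$, in the direction of $\langle\sigma,q\rangle$. They form an interval of length $\varepsilon/12$ inside $[-h_i,h_i]$. The grid spacing is at most $1/(32K^2)\le\varepsilon/24$, so $\theta$ lies in this interval with probability at least $\varepsilon/(48h_i)$.

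For such $\theta$, the numbers $\langle\sigma,p\rangle-\theta$ and $\langle\sigma,q\rangle-\theta$ have opposite signs and magnitudes at least $\varepsilon/12$. The sign that $z$ assigns to this column is wrong for one of them. Summing with the weights in (4),
$$V(z,p)+V(z,q)\ge\frac{\alpha_L}{516}\sum_{i<L}\frac1{Ls_i}\cdot\frac{s_i^2}4\Pr\nolimits_i(G_i)\cdot\frac{\varepsilon}{48h_i}\cdot\frac\varepsilon{12}\ge\frac{\alpha_LL\,\varepsilon^2}{516\cdot9\cdot2^{20}}.$$
Finally, $\alpha_LL\varepsilon^2=\gamma(2L)\varepsilon^2/4\ge f(\varepsilon)/4$. ∎

**The pairwise winner.** Let $k$ and $q$ be as in the decoder. Every action $b\ne k$ is beaten by $k$ or by an action that $k$ beats, since otherwise $b$ would have more wins than $k$ (Landau, 1953). A win of $a$ over $b$ contributes $(p_b-p_a)_+/(4K)$ to $V(z,p)$. Summing along a path from $k$ to an optimal action gives
$$V(z,p)\ge\operatorname{reg}(k,p)/(4K)\qquad\text{for all }p\in\mathcal P.\tag{10}$$

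**The decoder.** Let $a$ be the decoded action. In both branches, $\operatorname{reg}(a,q)\le\varepsilon_*$. Fix $p$ and put $\varepsilon=\operatorname{reg}(a,p)$.

*Case 1: $\varepsilon>2\varepsilon_*$.* Apply Lemma C.1 with $b$ optimal for $p$. Since $V(z,q)\le V(z,p)$, we get $V(z,p)\ge2^{-37}f(\varepsilon)$.

*Case 2: $\varepsilon\le2\varepsilon_*$.* If the decoder takes its first branch, (10) gives $V(z,p)\ge\varepsilon/(4K)$. Otherwise, (10) applied at $q$ gives
$$V(z,p)\ge V(z,q)>\varepsilon_*/(4K)\ge\varepsilon/(8K).$$

Combining both cases with (9),
$$V(z,p)\ge2^{-38}\big(\varepsilon/K+f(\varepsilon)\big).\tag{11}$$

**From signs to $\phi$.** Put $W_j=\mathbb E_P|w_j|$ and $t_j=\mathbb E_P(w_j)_+/W_j$, omitting columns with $W_j=0$. Then $2t_j-1=\bar w_j(p)/W_j$, and $\sum_jW_j\le1$ by (8). By (5), convexity and $\Psi(0)=0$,
$$R(g,P)=\sum_jW_jR_\phi(t_j,g_j)\ge\sum_jW_j\Psi\Big(\frac{(-z_j\bar w_j(p))_+}{W_j}\Big)\ge\Psi(V(z,p)).\tag{12}$$
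Both $\Psi$ and $f$ are nondecreasing, so (11) and (12) prove the theorem. ∎

### C.4 Proof of Theorem 4.2

**Step 1: decomposing the Bayes risk.** For each class $k$, fix an outcome $\omega_k$ with label $k$ and a wrong expert prediction. For $\eta\in[0,\infty)^K$, put $H(\eta)=\inf_g\sum_k\eta_k\psi(g;\omega_k)$. This function is concave and positively homogeneous, and $0\le H(\eta)\le S\|\eta\|_1$.

Regard $A_j$ and $B_j$ as vectors indexed by $k$, and apply (6) to each $H_{\phi_j}$. For $w=(1-u)A_j-uB_j$, the integrand $\min\{(1-u)\langle A_j,\eta\rangle,\,u\langle B_j,\eta\rangle\}$ is a nonnegative linear function of $\eta$ plus
$$h_w(\eta)=\min\{\langle w^+,\eta\rangle,\langle w^-,\eta\rangle\}=\tfrac12\big(\langle|w|,\eta\rangle-|\langle w,\eta\rangle|\big).$$
Here $w^\pm$ are the positive and negative parts of $w$. Therefore
$$H(\eta)=\langle c_0,\eta\rangle+\int h_w(\eta)\,d\mu,$$
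where $c_0\ge0$ and $\mu$ is a $\sigma$-finite measure on the pairs $(j,u)$. All terms are finite, because they are nonnegative and $H$ is finite.

Whenever $\eta\pm v\ge0$, it follows that
$$D(\eta,v):=2H(\eta)-H(\eta+v)-H(\eta-v)=\int D_w(\eta,v)\,d\mu,$$
where $D_w(\eta,v)=\big(|\langle w,v\rangle|-|\langle w,\eta\rangle|\big)_+$.

**Step 2: a random near-tie.** Put $\lambda=5\varepsilon\le1/6$. Define
$$\beta_k=\frac1{2k\sqrt{\ell(\lambda)\log(ek)}}\quad(1\le k\le1/\lambda),\qquad\beta_k=0\quad(k>1/\lambda).$$
Comparison with an integral gives $\sum_{k\le1/\lambda}1/(k\sqrt{\log(ek)})\le2\sqrt{\ell(\lambda)}$, so $\sum_k\beta_k\le1$.

Independently draw a uniform permutation $\pi$ of the classes, a uniform $T\in[1,2]$, and uniform $U_k\in[0,1]$. With $a=\pi(1)$ and $b=\pi(2)$, set
$$\eta_a=\eta_b=T,\qquad\eta_{\pi(k+2)}=\beta_kU_k\quad(1\le k\le K-2),\qquad v=\lambda(\mathbf e_a-\mathbf e_b).$$
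Then $2\le\|\eta\|_1\le5$. Under $(\eta+v)/\|\eta\|_1$, every action except $a$ has regret at least $\varepsilon$. Under $(\eta-v)/\|\eta\|_1$, the same holds for every action except $b$. By Lemma A.2,
$$\delta(\varepsilon)\le\mathbb E\,D(\eta,v).$$
We split the integral defining $D$ into two parts.

**Step 3: the part with $|w_a-w_b|\le3|w_a+w_b|$.** Here $D_w(\eta,v)\le D_w(\eta,3\lambda(\mathbf e_a+\mathbf e_b))$. So this part is at most $D(\eta,3\lambda(\mathbf e_a+\mathbf e_b))$.

Condition on $\pi$ and the $U_k$, and view $H(\eta)$ as a function $F(T)$ on $[0,\infty)$. It is nonnegative and concave, hence nondecreasing. Also $F(1/2)\le2S$, so $F'_+(1/2)\le4S$. By (7) with $h=3\lambda\le1/2$, the expectation of this part is at most $36S\lambda^2$.

**Step 4: the part with $|w_a-w_b|>3|w_a+w_b|$.** Fix $w$ and such a pair $(a,b)$. The entries $w_a,w_b$ have opposite signs. With $\zeta=\min\{|w_a|,|w_b|\}$, the larger magnitude is less than $2\zeta$. Hence
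$$D_w(\eta,v)\le\big(3\lambda\zeta-|\langle w,\eta\rangle|\big)_+.$$

For $\tau>0$, let $n_\pm(\tau)=\#\{k:\pm w_k\ge\tau\}$ and $n(\tau)=n_+(\tau)+n_-(\tau)$. Fix $\tau\in[\zeta/2,\zeta]$. Let $G$ be the least $k\ge1$ with $|w_{\pi(k+2)}|\ge\tau$, and put $G=\infty$ if there is none.

Condition on $\pi$. If $G\le1/\lambda$, condition also on every variable except $U_G$. Then $\langle w,\eta\rangle$ is uniform on an interval of length at least $\zeta\beta_G/2$. Since $\int(3\lambda\zeta-|t|)_+dt=9\lambda^2\zeta^2$, the conditional mean of $D_w$ is at most $18\lambda^2\zeta/\beta_G$. The bound $3\lambda\zeta$ always holds. Thus
$$\mathbb E[D_w\mid\pi]\le\zeta\,\Phi(G),\qquad\Phi(G)=\min\Big\{3\lambda,\ 36\lambda^2G\sqrt{\ell(\lambda)\log(eG)}\Big\}.$$
This includes the case $G>1/\lambda$, where $\Phi(G)=3\lambda$.

Given $(a,b)$, the variable $G$ is the first marked position in a random ordering of $K-2$ items, of which $n(\tau)-2$ are marked. Write $Q(n)$ for the mean of $\Phi(G)$ when $n-2$ items are marked. Averaging over $\tau\in[\zeta/2,\zeta]$ gives
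$$\mathbb E[D_w\mid a,b]\le2\int_0^\zeta Q(n(\tau))\,d\tau.$$

There are $2n_+(\tau)n_-(\tau)$ ordered pairs with opposite signs and $\zeta\ge\tau$. Each has probability $1/(K(K-1))\le2/K^2$. Since $n_+n_-\le n\min\{n_+,n_-\}$, the expected contribution of $w$ to this part is at most
$$8\sum_{n=2}^K\frac nK\,Q(n)\int_0^\infty\mathbb I[n(\tau)=n]\,\frac{\min\{n_+(\tau),n_-(\tau)\}}K\,d\tau.$$

Let $\nu_n$ be the $\mu$-integral of the last integral. These numbers do not depend on $\varepsilon$. Since $\int_0^\infty n_\pm(\tau)\,d\tau=\|w^\pm\|_1$,
$$\sum_n\nu_n\le\int h_w(\mathbf 1/K)\,d\mu\le H(\mathbf 1/K)\le S.$$
Together with Step 3, we have shown that
$$\delta(\varepsilon)\le36S\lambda^2+8\sum_{n=2}^K\nu_n\frac nK\,Q(n).\tag{13}$$

**Step 5: estimating $Q$.** Always $Q(n)\le3\lambda$. In particular, the term $n=2$ in (13) is at most $CS\varepsilon/K$.

For $n\ge3$, put $s=n/K$. The marked fraction $(n-2)/(K-2)$ is at least $s/3$, so $\Pr(G>k)\le(1-s/3)^k$. Hence $\mathbb EG\le3/s$ and $\mathbb EG^2\le18/s^2$. By the Cauchy–Schwarz and Jensen inequalities,
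$$\mathbb E\Big[G\sqrt{\log(eG)}\Big]\le\sqrt{\mathbb EG^2}\,\sqrt{\log(e\,\mathbb EG)}\le C\sqrt{\ell(s)}/s.$$
Substituting in (13) and using $\ell(\lambda)\le\ell(\varepsilon)$,
$$\delta(\varepsilon)\le C\Big(\frac{S\varepsilon}K+S\varepsilon^2+\sum_n\nu_n\,J(\varepsilon,n/K)\Big),\qquad J(\varepsilon,s)=\min\Big\{\varepsilon s,\ \varepsilon^2\sqrt{\ell(\varepsilon)\ell(s)}\Big\}.\tag{14}$$

**Step 6: the two conclusions.** Use the first entry of $J$ when $s\le\varepsilon$ and the second when $s>\varepsilon$. This gives $J(\varepsilon,s)\le\varepsilon^2\ell(\varepsilon)$, which proves the pointwise bound.

The same split gives
$$\int_0^1\frac{J(\varepsilon,s)}{\varepsilon^3\ell(\varepsilon)^2}\,d\varepsilon\le\int_s^1\frac s{\varepsilon^2}\,d\varepsilon+\sqrt{\ell(s)}\int_{\ell(s)}^\infty t^{-3/2}\,dt\le3.$$
Against the same weight, $\varepsilon/K$ and $\varepsilon^2$ each have integral at most $1$ over $[1/K,1]$. Integrating (14) proves the second bound. ∎

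### C.5 Proof of Corollary 4.3

**Part 1.** Put $F(\varepsilon)=\varepsilon/K+f(\varepsilon)$, which is again a profile. Let $X$ be the conditional L2D regret at a random input, so that $\mathbb EX=\mathcal E$. We may assume $\mathcal E>0$. Then
$$\mathbb EF(X)\ge\frac{F(\mathcal E/2)}{\mathcal E/2}\,\mathbb E\big[X\,\mathbb I[X\ge\mathcal E/2]\big]\ge F(\mathcal E/2)\ge F(\mathcal E)/4.$$
Over all measurable functions, the surrogate excess risk is $r=\mathbb E_xR(g(x),P_x)$, where $P_x$ is the conditional law of $\omega$. The claim follows from (11), (12) and Jensen's inequality.

**Part 2.** Put $F_K(\varepsilon)=\varepsilon/K+\varepsilon^2\ell(\varepsilon)$ and $u=\min\{Kr,\sqrt{r/\ell(r)}\}$. The ratio $F_K(\varepsilon)/\varepsilon$ is nondecreasing on $(0,1]$. Since $\ell\big(\sqrt{r/\ell(r)}\big)\in[\ell(r)/2,\ell(r)]$, we have
$$r/2\le F_K(u)\le2r.$$

For the lower bound, choose a sufficiently small universal $c'\le1/30$. Theorem 4.2 gives $\delta(c'u)\le2Cc'r<r$. A distribution concentrated on one input then shows that $\Gamma_K(r)\ge c'u$.

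For the upper bound, let $\varepsilon_0=C'u$ with $C'$ a large universal constant. There is nothing to prove if $\varepsilon_0\ge1$. Otherwise put $t_0=\ell(\varepsilon_0)$ and take the profile
$$f(\varepsilon)=\frac{t_0}6\min\{\varepsilon^2,\varepsilon\varepsilon_0\}.$$
Separating $t\le t_0/2$ from $t>t_0/2$ in the integral below gives
$$I(f)=\frac{t_0}6\Big(\frac1{t_0}+\int_1^{t_0}\frac{e^{t-t_0}}{t^2}\,dt\Big)\le\frac{t_0}6\Big(\frac1{t_0}+e^{-t_0/2}+\frac4{t_0^2}\Big)\le1.$$
Use $\psi_{\rm MS}$ with this profile and the hinge loss. By part 1, an L2D excess risk of at least $\varepsilon_0$ forces a surrogate excess risk of at least $cF_K(\varepsilon_0)/6\ge cC'r/12>r$. Hence $\Gamma_K(r)\le C'u$.

**Part 3.** If $I(f)<\infty$, apply Theorem 4.1 to $f/I(f)$ with the hinge loss. Conversely, suppose that $\delta\ge\kappa f$ is attainable at scale at most $1$ for every $K$. Theorem 4.2 gives
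$$\kappa\int_{1/K}^{1/30}\frac{f(\varepsilon)}{\varepsilon^3\ell(\varepsilon)^2}\,d\varepsilon\le C\qquad(K\ge30).$$
Let $K\to\infty$. The integral over $[1/30,1]$ is finite by continuity, so $I(f)<\infty$. ∎
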